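\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Stein Phenomenon for a Scalar Treatment Effect in Gaussian Adaptive Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After an adaptive clinical trial, the naive (maximum likelihood) estimator of the treatment effect is usually biased. Corrections tend to lower its mean squared error (MSE) at some parameter values and raise it at others. We study when this trade-off can be avoided, for normal outcomes with known variances, unrestricted means and bounded sample sizes. A uniform improvement is possible only if a diffusion determined by the design is transient. The condition is also sufficient for two-stage designs with polyhedral decision regions in which every arm continues. For the difference of two arms, no design permits a uniform improvement. In contrast, the naive estimator of a fixed weighted average of the effects in four or more separately run trials is inadmissible as soon as three of the trials are adaptive, whatever their stopping rules. For rules based on finitely many thresholds it is admissible in all other cases. The gain can be large. For the average effect in $k\ge4$ two-stage trials with a common monotone sample size rule and no early stopping, there is an estimator that beats the naive one at every parameter value and has maximum MSE of order $1/k$. The maximum MSE of the naive estimator stays bounded away from zero.
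\end{abstract}

\section{Introduction}

Adaptive clinical trials use interim data to stop early, change the sample size or change the allocation. As a result the naive estimator of the treatment effect, which is computed from sample means as if the design had been fixed, is biased. Many bias-adjusted and unbiased alternatives are available \citep{whitehead,emerson,liuhall}; see \citet{robertson} for a review. Much less is known about optimality under mean squared error (MSE). \citet{zhan} single this out as an open problem. They combine two existing estimators with a weight learned by a neural network, give sufficient conditions for a gain at a given parameter value, and report gains over fixed-weight unbiased estimators in a sample size reassessment design. Their work raises a question about all such methods. Can any estimator have a smaller MSE than the naive one at every parameter value? If so, can it also remove the bias?

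For a fixed design with normal outcomes the answer is no. The Stein effect \citep{james} concerns several means under a summed loss, and the usual estimator of one linear combination of means is admissible in every dimension \citep{cohen}. For a vector of normal means, \citet{brown71} linked admissibility to the recurrence of a diffusion, and \citet{brown79} extended the link heuristically to other problems. Scalar Stein effects are known for a coordinate of a non-normal location vector \citep{berger} and for regression with a random, ancillary design \citep{brown90}. In adaptive trials, \citet{masihuddin} proved admissibility of the naive estimator in a drop-the-loser design, and \citet{rosenman} used shrinkage to estimate a vector of effects. We know of no earlier admissibility criterion for general adaptive designs. The sample sizes are then informative about the parameter, and under a typical rule they become deterministic far from the decision boundaries. The invariance used by Berger and Brown is therefore lost.

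In this article, we answer these questions for several broad classes of designs, assuming normal outcomes with known variances, unrestricted means and bounded sample sizes. Theorem~\ref{thm:criterion} attaches a diffusion to every design and shows that its transience is necessary for a uniform improvement. It is also sufficient for polyhedral two-stage designs in which all arms continue. Theorem~\ref{thm:four} shows that adaptivity alone creates a Stein effect for a single pooled effect. Four separately run trials, three of them adaptive, always suffice, and both numbers are sharp for threshold rules. Theorem~\ref{thm:free} treats monotone two-stage rules without early stopping, such as the rule of \citet{zhan}. When many such trials are averaged, there is an ensemble that strictly dominates the naive estimator and matches an exactly unbiased estimator up to a factor $1+o(1)$. The maximum MSE then drops by a factor proportional to the number of trials.

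Section~\ref{sec:frame} sets up the problem and Section~\ref{sec:criterion} gives the criterion. Pooled effects are studied in Section~\ref{sec:pool}. Section~\ref{sec:actt} applies the results to a design based on the Adaptive COVID-19 Treatment Trial, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendices.

\section{The naive estimator and its corrections}
\label{sec:frame}

There are $k$ independent streams of observations. Stream $j$ consists of independent $N(\theta_j,1)$ variables $X_{j1},X_{j2},\dots$, and $\theta=(\theta_1,\dots,\theta_k)$ ranges over $\R^k$. A stream may be one arm, or the treatment-minus-control differences in one subgroup or one trial. Other known variances are handled by rescaling. The parameter of interest is the scalar $\psi=c^\top\theta$, with a pre-specified vector $c\neq0$.

A design uses the data so far, and possibly external random numbers, to choose the next stream or to stop. Let $N_j$ and $\bar X_j$ be the final sample size and sample mean of stream $j$. Throughout we assume
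\[
1\le N_j\le n_{\max},\qquad j=1,\dots,k,
\]
for a constant $n_{\max}$. The naive estimator is $T_1=\sum_jc_j\bar X_j$. Write $\MSE(U;\theta)=E_\theta(U-\psi)^2$. An estimator $U$ \emph{dominates} $T_1$ if $\MSE(U;\theta)\le\MSE(T_1;\theta)$ for all $\theta$, with strict inequality for some $\theta$. If no such $U$ exists, $T_1$ is \emph{admissible}.

Every competitor has the form $T_1+g$. The design affects its MSE through the random vector
\[
V=(c_1/N_1,\dots,c_k/N_k)^\top .
\]

\begin{prop}
\label{prop:identity}
Suppose that $E_\theta g^2<\infty$ for all $\theta$. The MSE reduction of $T_1+g$ is
\begin{equation}
\label{eq:identity}
\Lambda(g;\theta):=\MSE(T_1;\theta)-\MSE(T_1+g;\theta)=-E_\theta g^2-2\dv_\theta E_\theta(gV).
\end{equation}
The bias of $T_1$ is $\dv_\theta E_\theta V$.
\end{prop}

The proof is in Appendix A. The bias formula is classical for one stream \citep{whitehead}. By \eqref{eq:identity}, dominating $T_1$ amounts to solving a differential inequality on all of $\R^k$.

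\section{A diffusion criterion for uniform improvement}
\label{sec:criterion}

\subsection{Review on transience}

Let $A$ be a bounded measurable function from $\R^k$ to the positive semidefinite $k\times k$ matrices, and put $\En_A(f)=\int\nabla f^\top A\,\nabla f$. We call $A$ \emph{transient} if there are a ball $K$ and a constant $\gamma>0$ such that
\begin{equation}
\label{eq:transient}
\En_A(f)\ge\gamma\int_Kf^2\qquad\text{for all }f\in C_c^\infty(\R^k),
\end{equation}
and \emph{recurrent} otherwise. For smooth positive definite $A$, this is the usual dichotomy for the diffusion with generator $\dv(A\nabla)$. Our proofs use only \eqref{eq:transient}. A constant matrix is transient exactly when its rank is at least three.

\subsection{Constructing improved estimators}

Two conditions on the design are used in this section.
\begin{enumerate}
\item[A.1] The first stage takes $n_j\ge1$ observations from stream $j$. The vector $(N_1,\dots,N_k)$ is then drawn from a distribution that depends only on the vector of first-stage means, and $N_j>n_j$ for every $j$.
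\item[A.2] That distribution is constant on the interior of each of finitely many convex polyhedra, which cover $\R^k$ and have disjoint nonempty interiors.
\end{enumerate}
{\bf Remarks:} Condition A.1 describes one interim analysis after which every stream continues. Deterministic rules are included. Condition A.2 holds when the decision is made by ranking the interim means, or by comparing them or their contrasts with finitely many thresholds.

Under A.1, let $n_j'>n_j$ be the smallest possible value of $N_j$, and let $Z_j$ be the mean of the first $n_j'$ observations of stream $j$. The first-stage mean equals $Z_j$ plus an independent $N(0,1/n_j-1/n_j')$ variable. Hence
\[
\widetilde A(z)=E(VV^\top\mid Z=z)
\]
does not depend on $\theta$ and is known before the trial starts.

\begin{prop}
\label{prop:dual}
Assume A.1. Let $W$ be bounded and measurable, with $4\En_{\widetilde A}(f)\ge\int Wf^2$ for all $f\in C_c^\infty(\R^k)$. Then there is an estimator $U$ such that
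\[
\MSE(U;\theta)\le\MSE(T_1;\theta)-E_\theta W(Z)\qquad\text{for all }\theta\in\R^k .
\]
\end{prop}

The proof in Appendix A bounds the Bayes gain under every finite prior. It then uses a separation argument of the kind introduced by \citet{stein55}.

\subsection{The criterion}

\begin{thm}
\label{thm:criterion}
Let $A(\theta)=E_\theta(VV^\top)$.
\begin{enumerate}
\item[(a)] For every design, $T_1$ is admissible if $A$ is recurrent.
\item[(b)] Under A.1 and A.2, $T_1$ is admissible if and only if $A$ is recurrent.
\end{enumerate}
\end{thm}

The proof is in Appendix B. Part (a) follows the method of \citet{blyth} and \citet{brownhwang}. For part (b), we compare $A$ with a dilation of $\widetilde A$ by means of the recession cones of the decision regions.

\begin{coro}
\label{cor:two}
If $V$ stays in a fixed linear subspace of dimension at most two, then $T_1$ is admissible. In particular, the naive estimator of one mean, or of the difference of two means, is admissible under every design.
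\end{coro}

The corollary allows early stopping, response-adaptive allocation and any number of further arms. For a pairwise comparison, every correction that changes the MSE must increase it somewhere.

If the sample sizes in A.1 are drawn independently of the data, then $A$ is constant and $T_1$ is inadmissible exactly when $V$ spans at least three dimensions. This is a version of the ancillarity paradox of \citet{brown90}. The next section shows that counting dimensions in this way gives the wrong answer for adaptive rules.

\section{Point estimation of a pooled effect}
\label{sec:pool}

\subsection{The critical number of trials}

We now view each stream as a trial or cohort with its own effect $\theta_j$. The target $\psi$ is a pooled effect with fixed weights, such as population prevalences. We call trial $j$ \emph{adaptive} if $N_j$ is not almost surely constant. Consider two further conditions.
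\begin{enumerate}
\item[B.1] Every $c_j$ is nonzero. The trials are run separately: $N_j$ is a stopping time for stream $j$ and its own independent random numbers.
\item[B.2] $\int_\R\var_{\theta_j}(N_j)\,d\theta_j<\infty$ for every $j$.
\end{enumerate}
{\bf Remarks:} Condition B.1 allows early stopping, any number of interim analyses, and different measurable rules in different trials. Condition B.2 holds for every deterministic rule that compares cumulative or stagewise means with finitely many fixed thresholds. Indeed, for large $|\theta_j|$ all these means fall on one side of all thresholds, except on an event whose probability is exponentially small in $\theta_j^2$.

\begin{thm}
\label{thm:four}
Assume B.1, and let $q$ be the number of adaptive trials.
\begin{enumerate}
\item[(a)] If $k\ge4$ and $q\ge3$, there is an estimator $U$ with $\MSE(U;\theta)<\MSE(T_1;\theta)$ for every $\theta\in\R^k$.
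\item[(b)] If B.2 holds, and $k\le3$ or $q\le2$, then $T_1$ is admissible.
\end{enumerate}
\end{thm}

The proof is in Appendix C, where $U$ is given by a formula with three tuning constants. By Corollary~\ref{cor:two}, each $\bar X_j$ is admissible for its own effect. The trials are independent and only one number is estimated, yet the weighted sum of four such estimators is inadmissible.

The following picture explains the number four. Under B.1,
\begin{equation}
\label{eq:product}
\En_A(f)=\int\Big\{(E_\theta V^\top\nabla f)^2+\sum_j\var_\theta(V_j)\,(\partial_jf)^2\Big\}\,d\theta .
\end{equation}
The first term moves the diffusion along a family of curves in $\R^k$. It passes from one curve to another mainly where some $\theta_j$ is near a decision boundary, and each curve crosses the boundaries of each adaptive trial. The set of curves has dimension $k-1$, and the motion on it has dimension $\min(q,k-1)$. Transience requires this number to be at least three.

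\subsection{Removing the bias without raising the mean squared error}

When many trials are averaged, their variances average out but their biases need not. We now take $\psi=k^{-1}\sum_j\theta_j$ and impose one condition.
\begin{enumerate}
\item[C.1] Trial $j$ has first-stage size $n_j\ge1$. Its final size $N_j>n_j$ is a nonconstant, nonincreasing function of its own first-stage mean. These designs come from a fixed finite list.
\end{enumerate}
Under C.1, a more promising interim result never leads to a larger trial. The condition implies A.1 and B.1. Define
\begin{equation}
\label{eq:T2}
v_j(z)=E(1/N_j\mid Z_j=z),\qquad B=\sum_{j=1}^kv_j'(Z_j),\qquad T_2=T_1-B/k .
\end{equation}
Since $\partial_{\theta_j}E_\theta(1/N_j)=E_\theta v_j'(Z_j)$, Proposition~\ref{prop:identity} shows that $T_2$ is exactly unbiased.

\begin{thm}
\label{thm:free}
Assume C.1 and let $\psi=k^{-1}\sum_j\theta_j$. There is a constant $C$, depending only on the list of designs, with the following property. For every $k\ge4$ there is an estimator $U$ such that, for all $\theta\in\R^k$,
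\begin{equation}
\label{eq:both}
\MSE(U;\theta)<\MSE(T_1;\theta)
\quad\text{and}\quad
\MSE(U;\theta)\le\Big(1+\frac{C\log^3k}{k}\Big)\MSE(T_2;\theta).
\end{equation}
Moreover, $\sup_\theta\MSE(U;\theta)\le C/k$, whereas $\sup_\theta\MSE(T_1;\theta)\ge1/C$.
\end{thm}

The rate $1/k$ is optimal, since the minimax MSE with $n_{\max}$ observations from every trial is $1/(kn_{\max})$. The proof is in Appendix D. For large $k$, the estimator is
\begin{equation}
\label{eq:U}
U=(1-k^{-2})\{wT_1+(1-w)T_2\}+k^{-2}U_0,\qquad w=1-h(B)/B,
\end{equation}
where
\begin{equation}
\label{eq:h}
h(b)=\min\big\{b,\ \eta\,(e^{b/(2\ell)-1}-1)_+\big\},\qquad \ell=C_1\sqrt{\log k},\qquad \eta=k^{-C_2}.
\end{equation}
The term in braces in \eqref{eq:U} is an ensemble of the form used by \citet{zhan}, here with a closed-form weight. It equals $T_1$ when the estimated bias is small and $T_2$ when it is large. The exponential transition makes its possible loss against $T_1$ very small, and ties that loss to samples in which at least four trials are near a decision boundary. The estimator $U_0$ comes from Proposition~\ref{prop:dual} and uses the Stein effect among those trials to cancel the loss.

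\section{Adaptive COVID-19 Treatment Trial}
\label{sec:actt}

In the design that \citet{zhan} base on this trial, the first stage has 100 patients per arm. The final size per arm is 150 if the interim difference in response rates exceeds $0.16$, and 350 otherwise. We consider its normal approximation, in which paired differences have known standard deviation $\sigma=0.7$. This corresponds to their response rates of $0.47$ and $0.59$.

For one such trial, Corollary~\ref{cor:two} shows that no ensemble dominates the naive estimator on the whole real line, however its weight is trained. For $k$ separately run copies, B.1, B.2 and C.1 hold. The naive estimator of the average effect is therefore admissible for $k\le3$ and inadmissible for $k\ge4$.

Let $\phi$ be the standard normal density. The bias in one trial is
\[
10\sigma\Big(\frac1{150}-\frac1{350}\Big)\phi\Big\{\frac{10(\theta_j-0.16)}{\sigma}\Big\},
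\]
with maximum $0.0106$ at $\theta_j=0.16$. At that point the MSE of one trial is $\sigma^2(1/150+1/350)/2=0.00233$. If all effects equal $0.16$, the squared bias of $T_1$ exceeds its variance once $k\ge20$, and its root MSE never falls below $0.0106$. The estimator of Theorem~\ref{thm:free} has root MSE $O(k^{-1/2})$ uniformly, and it is more accurate than $T_1$ for every configuration of effects.

\section{Discussion}
\label{sec:disc}

In the normal model studied here, whether bias correction must cost MSE depends on the estimand. For a pairwise comparison it must. For the average effect in many trials satisfying C.1, the accuracy of an unbiased estimator can be matched asymptotically with no loss at any parameter value.

Our results have several limitations. They are exact for normal outcomes with known variances, and we make no finite-sample claim for binary endpoints. The admissibility statements need unrestricted means, although the MSE inequalities hold on any subset of $\R^k$. The gain that our proof provides at $k=4$ is very small, and the constants in Theorem~\ref{thm:free} are not optimized. The component $U_0$ is obtained by an existence argument. Finally, we have not proved Theorem~\ref{thm:criterion}(b) for multistage designs or dropped arms, nor Theorem~\ref{thm:free} for nonmonotone rules. These cases remain open.

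\appendix

\section*{Appendix A. Proofs of Propositions \ref{prop:identity} and \ref{prop:dual}}

In all appendices, $C$ denotes a finite positive constant that may change from line to line.

\begin{proof}[Proof of Proposition \ref{prop:identity}]
Under any design, the likelihood ratio of $P_\theta$ to $P_0$ is
\[
L_\theta=\exp\Big\{\sum_jN_j(\theta_j\bar X_j-\theta_j^2/2)\Big\}.
\]
Thus all $P_\theta$ have the same null sets, and the scores are $S_j=N_j(\bar X_j-\theta_j)$. Since $|S_j|\le\sum_{i\le n_{\max}}|X_{ji}-\theta_j|$, every moment of $S_j$ is bounded uniformly in $\theta$.

For $\theta$ in a bounded set, each derivative of $L_\theta$ is bounded by $C\exp(C\sum_j|N_j\bar X_j|)$. This is at most a constant times the sum of $L_{\theta'}$ over $\theta'\in\{-C,C\}^k$. So if a statistic $\zeta$ is integrable under all $P_\theta$, then $E_\theta\zeta$ is smooth and $\partial_jE_\theta\zeta=E_\theta(\zeta S_j)$.

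Now $T_1-\psi=\sum_jV_jS_j$, and therefore $E_\theta\{g(T_1-\psi)\}=\dv_\theta E_\theta(gV)$. Expanding the square gives \eqref{eq:identity}. Taking $g=1$ gives the bias.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
Let $\theta^1,\theta^2,\dots$ be dense in $\R^k$, and let $p(z-\theta)$ be the normal density of $Z$. For a probability vector $(\pi_1,\dots,\pi_s)$, put
\[
m(z)=\sum_{i\le s}\pi_i\,p(z-\theta^i),\qquad b=\nabla\log m,\qquad g=V^\top b(Z).
\]
The function $b$ grows at most linearly, so \eqref{eq:identity} applies. Conditioning on $Z$ gives
\[
\sum_i\pi_i\Lambda(g;\theta^i)=-\int b^\top\widetilde Ab\,m+2\int b^\top\widetilde A\,\nabla m=4\En_{\widetilde A}(\sqrt m).
\]
Because $\widetilde A$ and $W$ are bounded, the assumed inequality extends to $\sqrt m\in H^1(\R^k)$. The last display is therefore at least $\int Wm=\sum_i\pi_iE_{\theta^i}W(Z)$.

Consider the set of $u\in\R^s$ for which some $g$, square integrable under all $P_\theta$, has $\Lambda(g;\theta^i)\ge u_i$ for all $i\le s$. It is convex, since $\Lambda$ is concave in $g$, and it is closed under decreasing any coordinate. The point $(E_{\theta^i}W(Z))_{i\le s}$ belongs to its closure. Otherwise a separating hyperplane would give a probability vector violating the bound just proved. Hence there is an estimator $U_s$ with
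\[
\MSE(U_s;\theta^i)\le\MSE(T_1;\theta^i)-E_{\theta^i}W(Z)+1/s,\qquad i\le s .
\]

The sequence $U_s$ is bounded in $L^2(P_{\theta^1})$. By weak compactness and Mazur's lemma, convex combinations of its tails converge in that space to some $U$, and almost surely along a subsequence. Convexity and Fatou's lemma give the required bound for $U$ at every $\theta^i$. The function $\MSE(U;\cdot)$ is lower semicontinuous, again by Fatou's lemma, and the right side of the bound is continuous. So the bound holds for all $\theta$.
\end{proof}

\section*{Appendix B. Proofs of Theorem \ref{thm:criterion} and Corollary \ref{cor:two}}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
(a) Suppose that $U$ dominates $T_1$, and put $g=(U-T_1)/2$. Then $E_\theta g^2$ is finite, positive and continuous, and
\[
\Lambda(g;\theta)=E_\theta g^2+\tfrac12\Lambda(2g;\theta)\ge E_\theta g^2 .
\]
For $f\in C_c^\infty(\R^k)$, integration by parts in \eqref{eq:identity} gives
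\[
\int f^2E_\theta g^2\,d\theta\le\int E_\theta\big(-g^2f^2+4gf\,V^\top\nabla f\big)\,d\theta\le4\En_A(f).
\]
Thus $A$ is transient.

(b) Suppose that $A$ is transient. Let $P_1,\dots,P_s$ be the polyhedra in A.2. Let $M_a$ be the conditional mean of $VV^\top$ when the first-stage means lie in the interior of $P_a$. There are centered normal vectors $G$ and $G'$, both nondegenerate by A.1, such that
\[
A(z)=\sum_aM_a\Pr(z+G\in P_a),\qquad\widetilde A(z)=\sum_aM_a\Pr(z+G'\in P_a).
\]

Let $\mathcal C_a$ be the recession cone of $P_a$, and let $d_a(z)$ be the distance from $z$ to $\mathcal C_a$. By the Minkowski--Weyl theorem, $P_a$ is the sum of $\mathcal C_a$ and a bounded set. Hence
\[
\Pr(z+G\in P_a)\le\Pr\{|G|\ge d_a(z)-C\}\le Ce^{-d_a(z)^2/C}.
\]
On the other hand, $P_a$ contains a ball and all its translates by elements of $\mathcal C_a$. One of these translates lies within distance $d_a(z)+C$ of $z$, so
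\[
\Pr(z+G'\in P_a)\ge C^{-1}e^{-Cd_a(z)^2}.
\]

Since $d_a(Lz)=Ld_a(z)$, a sufficiently large constant $L$ gives $A(Lz)\preceq C\widetilde A(z)$ for all $z$. Apply \eqref{eq:transient} to $f(\cdot/L)$ and change variables. This gives $\En_{\widetilde A}(f)\ge\gamma'\int_{K/L}f^2$ for some $\gamma'>0$. Proposition~\ref{prop:dual} with $W=4\gamma'1_{K/L}$ shows that $T_1$ is inadmissible.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
On $\R^2$, the function $\min\{1,(2-\log|y|/\log L)_+\}$ has Dirichlet integral $2\pi/\log L$. After smoothing, we obtain the following fact.
\begin{equation}
\label{eq:plane}
\text{For every disc, }\ \inf\Big\{\int|\nabla\varphi|^2:\ \varphi\in C_c^\infty(\R^2),\ \varphi=1\text{ on the disc}\Big\}=0 .
\end{equation}
If $k\ge2$, choose a plane containing all values of $V$. Given a ball $K$, let $f$ be the product of $\varphi$ on this plane and a fixed cutoff on its orthogonal complement, so that $f=1$ on $K$. Then $\En_A(f)\le C\int|\nabla\varphi|^2$, so \eqref{eq:transient} fails. If $k=1$, use a cutoff dilated by $L$, whose energy is $O(1/L)$. Theorem~\ref{thm:criterion}(a) now applies.
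\end{proof}

\section*{Appendix C. Proof of Theorem \ref{thm:four}}

By changing the signs of streams, we may assume that all $c_j>0$. Number the trials so that the adaptive ones come first.

\subsection*{Part (a)}

{\bf Step 1: reduction.} It suffices to treat $k=4$. Indeed, suppose that $g$ uses the first four trials and has MSE reduction $\Lambda_4>0$ in the problem with those trials alone. Put $\zeta=\prod_{j>4}(N_j/n_{\max})\in(0,1]$. For $j>4$, the statistic $g\zeta V_j$ does not involve trial $j$, so its mean does not depend on $\theta_j$. As $E\zeta^2\le E\zeta$, identity \eqref{eq:identity} gives $\Lambda(g\zeta;\theta)\ge\Lambda_4E\zeta>0$.

Let $k=4$, and define
\[
I_j=N_j/c_j,\qquad\iota_j(\theta_j)=E_\theta I_j,\qquad t_j=\int_0^{\theta_j}\iota_j(u)\,du,\qquad\lambda_j=(1+t_j^2)^{-1}.
\]
Each $\iota_j$ lies between two positive constants and has a bounded derivative. So $t_j$ is a bi-Lipschitz function of $\theta_j$ and has the same sign. Put
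\begin{equation}
\label{eq:Omega}
\Omega=(T_1-\psi)\prod_i\frac{I_i}{\iota_i}=\sum_j\frac{S_j}{\iota_j}\prod_{i\ne j}\frac{I_i}{\iota_i}.
\end{equation}
Every moment of $\Omega$ is bounded uniformly in $\theta$. By independence and $ES_i=0$,
\begin{equation}
\label{eq:single}
E\Omega=0,\qquad E(\zeta\Omega)=\frac{\partial E\zeta}{\partial t_j}\quad\text{for a statistic $\zeta$ of trial $j$ alone.}
\end{equation}

We take $U=T_1+\delta\,\Gamma\prod_jI_j$, with a statistic $\Gamma$ and a constant $\delta>0$. Then
\[
\MSE(U;\theta)-\MSE(T_1;\theta)\le C\delta^2E\Gamma^2+2\delta\,E(\Gamma\Omega)\prod_j\iota_j .
\]
It is enough to find $\Gamma$, a function $\Pi(\theta)>0$ and a constant $C$ such that
\begin{equation}
\label{eq:goal}
E(\Gamma\Omega)\le-\Pi/C,\qquad E\Gamma^2\le C\,\Pi\qquad\text{for all }\theta .
\end{equation}
Any sufficiently small $\delta$ then gives a strict improvement everywhere.

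\medskip\noindent
{\bf Step 2: an unbiased estimator of zero.} This is the only step that uses adaptivity. It exploits the incompleteness of the sufficient statistic, which \citet{liuhall} observed for group sequential designs.

Fix $j\le3$ and drop this index. Let $n<n'$ be the two largest values that $N$ takes with positive probability. Let $\bar X_n$ and $\bar X_{n'}$ be the means of the first $n$ and $n'$ terms of the stream. For large $L$, the events
\[
\mathcal A=\{N=n,\ |\bar X_n|\le L\},\qquad\mathcal A'=\{N>n,\ |\bar X_n|\le L\}
\]
have positive probability. Both are determined by the first $n$ observations and the random numbers. Let $p(x)$ and $\tilde p(x)$ be their respective conditional probabilities given $\bar X_{n'}=x$. These do not depend on $\theta$. Each is the convolution of the $N(0,1/n-1/n')$ density with a nonzero function from $[-L,L]$ to $[0,1]$. Hence $p(x)/\tilde p(x)\le Ce^{C|x|}$.

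On $\mathcal A'$ we have $N=n'$, so
\[
\xi=\gamma\Big\{1_{\mathcal A'}\,\frac{p(\bar X_{n'})}{\tilde p(\bar X_{n'})}-1_{\mathcal A}\Big\}
\]
is observable for any constant $\gamma>0$. It satisfies
\[
E\xi=0,\qquad E(\xi N)=\gamma(n'-n)P_\theta(\mathcal A),\qquad E\xi^2\le Ce^{C|\theta|}P_\theta(|\bar X_n|\le L)^{1/2}.
\]
The function $P_\theta(\mathcal A)$ is the convolution of a normal density with a bounded function of compact support, so it is a positive Schwartz function of $\theta$. Choose $\gamma$ so that
\[
M(\theta)=\int_{-\infty}^\theta E_u(\xi I)\,du
\]
increases from $0$ to $1$, and put $\mu=E(\xi I)/\iota=\partial M/\partial t$. Both $\mu$ and $E\xi^2$ decay faster than any power of $|t|$.

\medskip\noindent
{\bf Step 3: nearly unbiased statistics.} Fix an even Schwartz function $J$ with integral one and compactly supported Fourier transform $\widehat J$. For $0<\epsilon\le1$, put $J_\epsilon=\epsilon^{-1}J(\cdot/\epsilon)$, and let $K_\epsilon$ have Fourier transform $\widehat J(\epsilon u)e^{u^2/2}$. Then $K_\epsilon$ is a Schwartz function with integral one, and $K_\epsilon*\phi=J_\epsilon$. Regarding $t_j$ and $M_j$ as functions of $\theta_j$, define
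\begin{gather*}
Y_j=(t_j*K_\epsilon)(X_{j1})\quad(j\le4),\\
Q_j=(M_j*K_\epsilon)(X_{j1}),\qquad G_j=\tfrac12+\pi^{-1}\arctan X_{j1}\quad(j\le3).
\end{gather*}
Below, $C$ and the constants in $O(\cdot)$ do not depend on $\theta$, on $\epsilon$, or on the scale $R$ of Step 4. The constants $C_\epsilon$ and those in $O_\epsilon(\cdot)$ may depend on $\epsilon$, but not on $\theta$ or $R$.

We have $EY_j=t_j*J_\epsilon$ and $EQ_j=M_j*J_\epsilon$. Since $\iota_j$ is Lipschitz and $M_j'$ is a Schwartz function, \eqref{eq:single} gives
\begin{equation}
\label{eq:moments}
E(Y_j\Omega)=1+O(\epsilon),\qquad E(Q_j\Omega)=\mu_j+O(\epsilon\lambda_j),\qquad E(G_j\Omega)\ge\lambda_j/C .
\end{equation}
Write $s_j=1\{t_j>0\}$. The definitions also give
\begin{equation}
\label{eq:close}
|Y_j-t_j|\le C_\epsilon(1+|X_{j1}-\theta_j|),\qquad E(Q_j-s_j)^2+E(G_j-s_j)^2\le C_\epsilon\lambda_j .
\end{equation}

\medskip\noindent
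{\bf Step 4: the correction.} For $t\in\R^4$, $R\ge1$ and $j\le3$, put
\[
x_j=t_j-t_4,\qquad r^2=R^2+x_1^2+x_2^2+x_3^2,\qquad\rho^2=r^2+t_4^2 .
\]
The operator $D=\sum_{i=1}^4\partial/\partial t_i$ annihilates functions of $x$. Define
\[
H_j=\frac{x_j}{r^2},\qquad\kappa_j=\frac{\partial H_j}{\partial t_j}=\frac1{r^2}-\frac{2x_j^2}{r^4},\qquad\kappa=\kappa_1+\kappa_2+\kappa_3\ge r^{-2}.
\]
Here $(H_1,H_2,H_3)$ is Stein's shrinkage field in three dimensions.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. Let $F$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[2,\infty)$, with $F'\ge1/4$ on $[-1,1]$. Set
\[
a_j=\chi(t_4/r)\,\kappa_j,\qquad a=a_1+a_2+a_3,\qquad a_0=-\frac a4\,F(t_4/r)+\frac{t_4}{32\rho^3}.
\]
Let $t^{(j)}$ denote $t$ with its $j$th coordinate replaced by zero, and define $Y^{(j)}$ likewise. We take
\[
\Gamma=\sum_{j=1}^3\Big\{\xi_jH_j(Y^{(j)})+a_j(Y)Q_j-\tfrac14a(Y)G_j\Big\}+a_0(Y),
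\qquad
\Pi=\rho^{-2}\sum_{j=1}^3\lambda_j+\rho^{-3}.
\]

\medskip\noindent
{\bf Step 5: expansion.} Write $\approx$ for equality up to $O(\epsilon\Pi)+O_\epsilon(R^{-1/2}\Pi)$. Since $\rho\ge R$, the quantities $\rho^{-4}$, $\rho^{-3}\lambda_j$ and $\rho^{-3}\lambda_j^{1/2}$ are all at most $R^{-1/2}\Pi$. Since $\rho\ge1$ is Lipschitz in $t$,
\begin{equation}
\label{eq:peetre}
\rho(t')^{-1}\le C(1+|t'-t|)\,\rho(t)^{-1}\qquad\text{for all }t,t' .
\end{equation}

Let $b$ be any of $a,a_0,\dots,a_3$. It is a smooth function of $(R,t)\ne0$, homogeneous of degree $-2$. Its derivatives of order $i$ in $t$ are therefore $O(\rho^{-2-i})$. Expand $b(Y)$ to first order about $t$, and bound the remainder by \eqref{eq:close} and \eqref{eq:peetre}. With \eqref{eq:single} and \eqref{eq:moments}, this gives
\begin{equation}
\label{eq:E1}
E\{b(Y)\Omega\}=Db+O(\epsilon\rho^{-3})+O_\epsilon(\rho^{-4})\approx Db .
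\end{equation}

For $\zeta=Q_j$ or $G_j$, write
\[
b(Y)\zeta=s_jb(Y)+b(t)(\zeta-s_j)+\{b(Y)-b(t)\}(\zeta-s_j).
\]
By H\"older's inequality, the last term contributes $O_\epsilon(\rho^{-3}\lambda_j^{1/2})$ to $E\{b(Y)\zeta\Omega\}$. Hence
\begin{equation}
\label{eq:E2}
E\{b(Y)\zeta\Omega\}\approx s_jDb+b\,E(\zeta\Omega).
\end{equation}

It remains to treat the terms with $\xi_j$. The statistic $H_j(Y^{(j)})$ does not involve trial $j$, and $E(\xi_jS_j)=\partial_{\theta_j}E\xi_j=0$. So \eqref{eq:Omega} gives
\[
E\{\xi_jH_j(Y^{(j)})\Omega\}=\mu_j\,E\{H_j(Y^{(j)})\Omega\}.
\]
On the hyperplane $t_j=0$ we have $|t_4|\le r$. Thus $\kappa_j(t^{(j)})=a_j(t^{(j)})$, and the derivatives of order $i$ of $H_j(t^{(j)})$ are $O(\rho_j^{-1-i})$, where $\rho_j=\rho(t^{(j)})$. Moreover $DH_j=0$ implies $D\{H_j(t^{(j)})\}=-\kappa_j(t^{(j)})$. The argument for \eqref{eq:E1} now yields
\[
E\{H_j(Y^{(j)})\Omega\}=-a_j(t^{(j)})+O(\epsilon\rho_j^{-2})+O_\epsilon(\rho_j^{-3}).
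\]
By \eqref{eq:peetre}, we have $\rho_j^{-1}\le C(1+|t_j|)\rho^{-1}$ and $|a_j(t^{(j)})-a_j(t)|\le C(1+|t_j|)^4\rho^{-3}$. The function $\mu_j$ decays faster than any power and does not depend on $\epsilon$. Therefore
\begin{equation}
\label{eq:E3}
E\{\xi_jH_j(Y^{(j)})\Omega\}\approx-\mu_ja_j .
\end{equation}
The same bounds give
\begin{equation}
\label{eq:second}
E\Gamma^2\le C_\epsilon\Big(\sum_{j\le3}\rho_j^{-2}E\xi_j^2+\rho^{-4}\Big)\le C_\epsilon\Pi .
\end{equation}

\medskip\noindent
{\bf Step 6: the sign.} Combine \eqref{eq:E1}--\eqref{eq:E3}. By \eqref{eq:moments}, the term $a_jE(Q_j\Omega)\approx a_j\mu_j$ cancels \eqref{eq:E3}. We obtain
\[
E(\Gamma\Omega)\approx-\frac a4\sum_{j\le3}E(G_j\Omega)+\Xi,\qquad\Xi=\sum_{j\le3}s_jD\Big(a_j-\frac a4\Big)+Da_0 .
\]
With $\chi$, $F$ and their derivatives evaluated at $t_4/r$,
\[
\Xi=\frac{\chi'}r\Big\{\sum_{j\le3}s_j\Big(\kappa_j-\frac\kappa4\Big)-\frac\kappa4F\Big\}-\frac{\kappa F'}{4r}+\frac1{32\rho^3}\Big(1-\frac{3t_4^2}{\rho^2}\Big).
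\]
Where $\chi'\ne0$ we have $|t_4|\ge2r$, so $s_1=s_2=s_3=F$ and the expression in braces vanishes. If $|t_4|\le r$, the second term is at most $-\rho^{-3}/16$ and the third is at most $\rho^{-3}/32$. If $|t_4|>r$, the second term is nonpositive and the third is at most $-\rho^{-3}/64$. Hence $\Xi\le-\rho^{-3}/64$ everywhere.

If $|t_4|\le2r$, then $a=\kappa\ge\rho^{-2}$, so $aE(G_j\Omega)\ge\rho^{-2}\lambda_j/C$. If $|t_4|>2r$, then $a\ge0$ and $|t_j|\ge\rho/3$, so $\Pi\le C\rho^{-3}$. In both cases,
\[
E(\Gamma\Omega)\le\big(-C^{-1}+C\epsilon+C_\epsilon R^{-1/2}\big)\Pi .
\]
Choose $\epsilon$ small and then $R$ large. Together with \eqref{eq:second}, this proves \eqref{eq:goal}. \qed

\subsection*{Part (b)}

Corollary~\ref{cor:two} covers $k\le2$, so let $k\ge3$. Use the bi-Lipschitz coordinates $y_j=\int_0^{\theta_j}du/E_uV_j$, and put $D=\sum_j\partial/\partial y_j$. By \eqref{eq:product},
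\[
\En_A(f)\le C\int\Big\{(Df)^2+\sum_{j\le q}\alpha_j(y_j)\Big(\frac{\partial f}{\partial y_j}\Big)^2\Big\}\,dy,\qquad\alpha_j=\var(V_j).
\]
Each $\alpha_j$ is integrable by B.2, because $\var(1/N_j)\le\var(N_j)$.

Given a ball $K$, take $\chi$ as above and
\[
f=\varphi(y_1-y_3,\,y_2-y_3)\;\chi(y_3/L)\prod_{j>3}\chi\{(y_j-y_3)/L_0\}.
\]
Fix $L_0$ and a disc so large that $f=1$ on $K$ whenever $\varphi=1$ on the disc and $L$ is large. Only the factor $\chi(y_3/L)$ is affected by $D$, so $\int(Df)^2\le CL^{-1}\int\varphi^2$.

By hypothesis, either $q\le2$ or the last product is empty. In neither case is that product differentiated in the sum over $j\le q$. Integrating with respect to $y_j$ and the differences $y_i-y_3$, we get
\[
\int\alpha_j(y_j)\Big(\frac{\partial f}{\partial y_j}\Big)^2dy\le C\int\alpha_j\cdot\int\big(|\nabla\varphi|^2+L^{-2}\varphi^2\big).
\]
Let $L\to\infty$ and then use \eqref{eq:plane}. This shows that $A$ is recurrent, and Theorem~\ref{thm:criterion}(a) applies. \qed

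\section*{Appendix D. Proof of Theorem \ref{thm:free}}

We multiply the target and all estimators by $k$, so that $c_j=1$. Constants depend only on the list of designs.

\medskip\noindent
{\bf Step 1: preliminaries.} By C.1, $1/N_j$ is a nondecreasing step function of the first-stage mean with at least one jump. So $v_j$ is increasing with values in $[1/n_{\max},1]$, and $v_j'$ is a finite positive combination of normal densities. It follows that
\begin{equation}
\label{eq:vbounds}
|v_j''(z)|\le C(1+|z|)v_j'(z),\qquad\alpha_j(z):=\var(1/N_j\mid Z_j=z)\ge C^{-1}e^{-Cz^2}.
\end{equation}
The second bound holds because, given $Z_j=z$, the first-stage mean falls on each side of a jump with probability at least $C^{-1}e^{-Cz^2}$. With $v=(v_1(z_1),\dots,v_k(z_k))^\top$, we have $\widetilde A=vv^\top+\diag(\alpha_j)$ and $B=\dv v>0$.

The error of $T_2$ is a sum of $k$ independent centered terms with bounded variances. Each variance is at least $1/n_{\max}$ by the Cram\'er--Rao inequality. The bias of $T_1$ is $\sum_jE_\theta v_j'(Z_j)$. Therefore
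\begin{equation}
\label{eq:orders}
k/n_{\max}\le\MSE(T_2;\theta)\le Ck,\qquad k^2/C\le\sup_\theta\MSE(T_1;\theta)\le Ck^2 .
\end{equation}
It is thus enough to find $U$ that improves strictly on $T_1$ everywhere and satisfies $\MSE(U;\theta)\le\MSE(T_2;\theta)+C\log^3k$. For $k$ in a bounded range, this follows from Theorem~\ref{thm:four}(a) and \eqref{eq:orders}. So assume that $k\ge5$ is large.

Choose $z_0=C\sqrt{\log k}\ge1$ such that $(1+|z|)v_j'(z)\le1/k$ for all $|z|>z_0$ and all $j$. Put $\dot B=v^\top\nabla B=\sum_jv_jv_j''$. By \eqref{eq:vbounds}, $|\dot B|\le C\{(1+z_0)B+1\}$. Choose $C_1$ in \eqref{eq:h} so that
\begin{equation}
\label{eq:ell}
|\dot B|\le\ell\max(B,1),\qquad2\ell>1+3\max_j\sup v_j' .
\end{equation}
Then $B(z)>2\ell$ implies that $|z_j|\le z_0$ for at least four indices $j$.

\medskip\noindent
{\bf Step 2: transience with a polynomial constant.} We show that, for some constant $p$,
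\begin{equation}
\label{eq:hardy}
\En_{\widetilde A}(f)\ge k^{-p}\int_{\{B>2\ell\}}f^2\,dz\qquad\text{for all }f\in C_c^\infty(\R^k).
\end{equation}
There are at most $k^4$ sets of four indices. It therefore suffices to prove such a bound with $\{B>2\ell\}$ replaced by $\mathcal K=\{|z_j|\le z_0,\ j=1,\dots,4\}$.

Use the coordinates $t_j=\int_{z_0}^{z_j}du/v_j(u)$. Then $v^\top\nabla_z$ becomes $D=\sum_j\partial/\partial t_j$. Also $dz=m(t)\,dt$, where $m=\prod_jv_j$ is increasing in each coordinate. If $0\le t_j\le1$, then $z_0\le z_j\le z_0+1$, so $\alpha_j\ge k^{-C}$. Hence
\begin{equation}
\label{eq:e}
\En_{\widetilde A}(f)\ge k^{-C}\int e\,m\,dt,\qquad e=(Df)^2+\sum_{j\le4}1\{0\le t_j\le1\}\Big(\frac{\partial f}{\partial t_j}\Big)^2 .
\end{equation}

Fix $y\in\R^{k-4}$. For $x\in[0,\infty)^4$ and $\tau\ge0$, let $t(x,\tau)=(-x,y)+\tau(1,\dots,1)$ and $r=(1+|x|^2)^{1/2}$. For $j\le4$, define
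\[
f_0(x)=f\{t(x,0)\},\quad f_j(x)=\int_0^1f\{t(x,x_j+u)\}\,du,\quad J(x)=\int_0^{2r}e\{t(x,\tau)\}\,d\tau .
\]
The functions $f_0,\dots,f_4$ have compact support, because $f$ does and $k\ge5$. The $j$th coordinate of $t(x,x_j+u)$ is $u$, and $\partial f_j/\partial x_j$ is the average of $Df-\partial f/\partial t_j$ over these points. As $x_j+1\le2r$, the Cauchy--Schwarz inequality gives
\[
(\partial f_j/\partial x_j)^2\le2J,\qquad(f_j-f_0)^2\le2rJ .
\]

We now adapt the usual proof of Hardy's inequality. Let $H_j=x_jr^{-7/2}$, and write $\partial_j=\partial/\partial x_j$. Then $\sum_j\partial_jH_j\ge\frac12r^{-7/2}$ and $|\partial_jH_j|\le3r^{-7/2}$, while $H_j=0$ on $\{x_j=0\}$. Integration by parts over $[0,\infty)^4$ yields
\begin{align*}
\frac12\int r^{-7/2}f_0^2
&\le\sum_{j\le4}\int\big\{(f_0^2-f_j^2)\,\partial_jH_j-2H_jf_j\,\partial_jf_j\big\}\\
&\le C\int r^{-7/2}\big(|f_0|\,r\sqrt J+r^2J\big).
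\end{align*}
By Young's inequality,
\begin{equation}
\label{eq:fibre}
\int r^{-7/2}f_0^2\,dx\le C\int r^{-3/2}J\,dx .
\end{equation}

Let $m_0(y)$ be the product of the factors of $m$ with $j>4$, evaluated at $y$. Monotonicity gives
\[
m\{t(x,0)\}\le m_0(y)\le n_{\max}^4\,m\{t(x,\tau)\}\qquad\text{for all }\tau\ge0 .
\]
This comparison avoids a loss exponential in $k$. Multiply \eqref{eq:fibre} by $m_0(y)$ and integrate over $y$. Points of $\mathcal K$ have the form $t(x,0)$ with $r\le Cz_0$. For fixed $\tau$, the map $(x,y)\mapsto t(x,\tau)$ is injective and preserves volume, and $r\ge\max(1,\tau/2)$ in the range of integration. Thus
\[
\int_{\mathcal K}f^2\,dz\le Cz_0^{7/2}\int_0^\infty\max(1,\tau/2)^{-3/2}\,d\tau\int e\,m\,dt .
\]
The integral over $\tau$ is finite. With \eqref{eq:e}, this proves \eqref{eq:hardy}. Proposition~\ref{prop:dual} then provides an estimator $U_0$ with
\begin{equation}
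\label{eq:U0}
\MSE(T_1;\theta)-\MSE(U_0;\theta)\ge4k^{-p}P_\theta(B>2\ell).
\end{equation}

\medskip\noindent
{\bf Step 3: the ensemble.} Since $\sup B\le Ck$, we can choose $C_2$ in \eqref{eq:h} so that $\eta\sup B\le k^{-p-2}$. On the present scale, $T_2=T_1-B$ and $wT_1+(1-w)T_2=T_1-h(B)$. Condition on $Z$ in \eqref{eq:identity} and integrate by parts. The MSE reductions of these two estimators are $E_\theta W_0(Z)$ and $E_\theta W_h(Z)$, where
\[
W_0=B^2+2\dot B,\qquad W_h=2Bh(B)-h(B)^2+2h'(B)\dot B .
\]
The function $B$ is real analytic and nonconstant, so its level sets at the corners of $h$ are null. Outside them there are three cases.
\begin{enumerate}
\item[(i)] If $B<2\ell$, then $W_h=0$.
\item[(ii)] If $B>2\ell$ and $h(B)<B$, then $h'=(h+\eta)/(2\ell)$. By \eqref{eq:ell},
\[
W_h\ge h(B)\{B-h(B)\}-\eta B\ge-k^{-p-2}.
\]
\item[(iii)] If $B>2\ell$ and $h(B)=B$, then $W_h=W_0\ge B(B-2\ell)\ge0$.
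\end{enumerate}
In cases (i) and (ii), $\eta(e^{B/(2\ell)-1}-1)<B\le Ck$. Hence $B\le C\log^{3/2}k$, and \eqref{eq:ell} gives $W_0\le C\log^3k$. In all three cases,
\[
W_h\ge(W_0-C\log^3k)_+-k^{-p-2}\,1\{B>2\ell\}.
\]

For the estimator \eqref{eq:U}, convexity of the loss and \eqref{eq:U0} now give
\[
\MSE(T_1;\theta)-\MSE(U;\theta)\ge(1-k^{-2})\,E_\theta(W_0-C\log^3k)_++3k^{-p-2}P_\theta(B>2\ell).
\]
For large $k$ we have $\sup B\ge k/C>2\ell$, so the right side is positive at every $\theta$. Since $W_0\le Ck^2$, it is also at least
\[
E_\theta W_0-C\log^3k=\MSE(T_1;\theta)-\MSE(T_2;\theta)-C\log^3k .
\]
These are the two properties required in Step 1. Dividing by $k^2$ and using \eqref{eq:orders} gives \eqref{eq:both} and the bounds on the maximum MSE. \qed

\end{document}
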